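\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\erfc}{\operatorname{erfc}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Tm}{T_{\mathrm{min}}}
\newcommand{\Tl}{T_{\mathrm{lin}}}

\begin{document}

\title{The Minimal Time for the Energy Transfer by a Point Interaction Control in 3-D}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A particle in three dimensions is driven by a point interaction whose strength is a real control of unrestricted size. For any finite dimensional space of radial $L^2$ initial states not containing the bound state, we find the exact minimal time after which one control can prescribe all the amplitudes of transition to the bound state, near their uncontrolled values. This time is finite, and is determined by a monotonicity property of the uncontrolled charge. It vanishes for states with Gaussian decay. It takes every positive value on the class of Schwartz states for which Mantile asserted local controllability in arbitrary time, so that assertion is corrected as well as extended. We also prove that the set of exactly attained amplitudes is convex, and characterize the controls that reach its boundary.
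\end{abstract}

\section{Introduction}

A point interaction at the origin of $\R^3$ is a selfadjoint operator $H_\alpha$, $\alpha\in\R$, which acts as $-\Delta$ away from the origin and whose domain is fixed by the condition
\[
\psi(x)=\frac{c}{4\pi|x|}+\alpha c+o(1),\qquad x\to0 .
\]
These operators were constructed by Berezin and Faddeev \cite{BF}. They are the standard solvable model of a short range force \cite{AGHH}. For $\alpha<0$ there is exactly one bound state. If $\alpha$ varies in time, mass is exchanged between this state and the continuum, and a generic periodic variation ionizes the particle as $t\to\infty$ \cite{CDFM}.

Mantile \cite{M} proposed to use $\alpha(t)$ as a control for this exchange. The main theorem of \cite{M} concerns one radial Schwartz scattering state vanishing at the origin. It states that, in any time $T>0$, the amplitude of transition to the bound state can be given any sufficiently small complex value. Global controllability and ionization in finite time are left there as open directions.

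The other controllability results for singular potentials that we know of concern discrete spectrum. They include adiabatic transfer \cite{AB}, local exact controllability in a 1-D box \cite{M2}, approximate controllability by form perturbations \cite{BLP}, and exact controllability on the circle with several controls \cite{BDR}. For regular potentials on an interval, a degenerate linearization can produce a positive minimal time for small controls \cite{C,BM,BMP}.

In this work we give a necessary and sufficient condition for the local controllability of the transfer. It applies to radial states which are merely square integrable, to any finite number of them driven by the same control, and around any reference control. It covers the cases in which the linearized system is not controllable. It also shows that the theorem of \cite{M} is false for some of the states admitted there: up to a positive time, their amplitude stays in a fixed half plane through the origin, however large the control.

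\section{The Control Model and the Main Results}

Fix $\bar\alpha<0$ and consider the Hamiltonian $H_{\bar\alpha+\alpha(t)}$ for $0\le t\le T$. The interaction acts only on the radial part of a state, and the bound state is radial. So only the radial part of the initial state affects the transfer. The unitary map $u(x)=\sqrt{4\pi}\,x\,\psi(x)$, where $x$ now denotes the radius, takes the radial functions onto $L^2=L^2(0,\infty)$. It turns $H_\alpha$ into $-d^2/dx^2$ with $u'(0)=4\pi\alpha u(0)$ \cite[Ch.~I.1]{AGHH}.

We choose units in which $4\pi\bar\alpha=-1$, put $a=4\pi\alpha$, and multiply the wave function by $e^{-it}$. The system becomes
\begin{equation}\label{sys}
iu_t=-u_{xx}+u,\qquad u_x(t,0)+u(t,0)=a(t)\,u(t,0),\qquad u(0)=\phi .
\end{equation}
For $a=0$ its generator $A$ has continuous spectrum $[1,\infty)$ and the bound state
\[
\psi_b(x)=\sqrt2\,e^{-x},\qquad A\psi_b=0 .
\]
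The value $q(t)=u(t,0)$ is called the \emph{charge}. The uncontrolled charge
\[
m_\phi(t)=(e^{-itA}\phi)(0)
\]
belongs to $L^2_{loc}(\R)$ for every $\phi\in L^2$. Properties of charges are understood up to null sets.

Controls are real valued and, as in \cite{M}, belong to $H^1_0(0,T)$. Let $U_a:\phi\mapsto u(T)$ be the unitary propagator of (\ref{sys}). Scalar products are antilinear in the first argument. Up to a constant phase, the map studied in \cite{M} is
\[
F_\phi(a)=\langle\psi_b,U_a\phi\rangle .
\]
Throughout, $E\subset L^2$ is a complex subspace of finite dimension $N\ge1$, with orthonormal basis $\phi_1,\dots,\phi_N$, and
\[
F_E=(F_{\phi_1},\dots,F_{\phi_N}):H^1_0(0,T)\to\C^N .
\]
Following \cite{M}, we call $F_E$ \emph{locally surjective at} $z_0$ if there are a neighborhood $I$ of $z_0$ and a $C^1$ map $g:I\to H^1_0(0,T)$ such that
\begin{equation}\label{inv}
F_E(g(z))=z\qquad\forall z\in I .
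\end{equation}
Whenever we assert that $g$ exists, it can be taken real analytic, with values in a finite dimensional subspace of $C_c^\infty(0,T)$.

For $\phi\ne0$ we define, with $\sup\emptyset=0$,
\begin{align*}
\Tm(\phi)&=\sup\{T>0:\ \text{for some }\theta\in\R,\ e^{i\theta}m_\phi\text{ is nonnegative and nondecreasing on }(0,T)\},\\
\Tl(\phi)&=\sup\{T>0:\ \text{for some }\theta\in\R,\ e^{i\theta}m_\phi\text{ is real on }(0,T)\}.
\end{align*}
Let $\Tm(E)$ and $\Tl(E)$ be the suprema of these times over $\phi\in E\setminus\{0\}$. Our main result is the following.

\begin{theorem}\label{T1}
Assume $\psi_b\notin E$. Then $\Tm(E)\le\Tl(E)<\infty$, and for every $T>0$:
\begin{enumerate}
\item[(i)] $F_E$ is locally surjective at $F_E(0)$ if and only if $T>\Tm(E)$. If $T\le\Tm(E)$, the whole range of $F_E$ lies in a closed real half space whose boundary contains $F_E(0)$.
\item[(ii)] There is a $C^1$ map $g$ satisfying (\ref{inv}) and $g(F_E(0))=0$ if and only if $T>\Tl(E)$.
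\end{enumerate}
\end{theorem}

If $E$ consists of scattering states, then $F_E(0)=0$. The next theorem gives the values of the two times on some classes of states.

\begin{theorem}\label{T2}
\begin{enumerate}
\item[(i)] One has $\Tl(\phi)=0$ if $\phi=\phi_0+c\psi_b$, where $c\in\C$, $\phi_0\neq0$ and $e^{\delta x^2}\phi_0\in L^2$ for some $\delta>0$. The same holds if $\phi$ corresponds to a radial $\gamma\in\mathcal S(\R^3)$ which does not vanish to infinite order at the origin.
\item[(ii)] Let $0<\tau_1<\tau_2<\infty$. There is a nonzero radial $\gamma\in\mathcal S(\R^3)$, vanishing at the origin and orthogonal to the bound state, such that the corresponding $\phi$ has $\Tm(\phi)=\tau_1$ and $\Tl(\phi)=\tau_2$. For this state, $\Re F_\phi(a)\le0$ for every $T\le\tau_1$ and every control $a$.
\end{enumerate}
\end{theorem}

\begin{remark}
The states in (ii) satisfy the hypotheses of Theorem 1 of \cite{M}, and violate its conclusion for $T\le\tau_1$. They vanish to infinite order at the origin. This case is treated in Section 7 of \cite{M}, where the charge equation is restarted at a time $t_0>0$ without the contribution of $(0,t_0)$. For $\tau_1<T\le\tau_2$ the same states give a locally surjective map whose differential at $0$ is not onto.
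\end{remark}

Theorem \ref{T1}(i) will follow from a global description of the range.

\begin{theorem}\label{T3}
For any $E$ and any $T>0$, let $\mathcal R=F_E(H^1_0(0,T))$.
\begin{enumerate}
\item[(i)] The open segment joining two distinct points of $\mathcal R$ lies in the interior of $\mathcal R$. In particular $\mathcal R$ is convex.
\item[(ii)] $F_E$ is locally surjective at every interior point of $\mathcal R$.
\item[(iii)] Let $a_0\in H^1_0(0,T)$. Let $p$ and $q_\phi$ be the charges of the solutions with control $a_0$ that have, respectively, final value $\psi_b$ and initial value $\phi$. Then $F_E(a_0)$ is a boundary point of $\mathcal R$ if and only if
\begin{equation}\label{NC}
q_\phi=\mu\,p\quad\text{on }(0,T)
\end{equation}
for some $\phi\in E\setminus\{0\}$ and some nondecreasing $\mu:(0,T)\to[0,\infty)$.
\end{enumerate}
\end{theorem}

Sections 3 and 4 treat the dynamics and its linearization. In Section 5 we show that (\ref{NC}) is an obstruction for all controls, and in Section 6 we prove Theorem \ref{T2}. Sections 7 and 8 construct the controls needed when the linearization fails. The proofs are completed in Section 9.

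\section{The Nonlinear System}

We use two classical formulas for the Robin problem on the half line \cite{Ti,CJ}. Set
\[
c_\omega(x)=\cos\nu x-\frac{\sin\nu x}{\nu},\quad\nu=\sqrt{\omega-1},\qquad
d\sigma=2\delta_0+\mathbf 1_{\omega>1}\frac{\sqrt{\omega-1}}{\pi\omega}\,d\omega .
\]
The transform $\hat\phi(\omega)=\int c_\omega\phi\,dx$ is unitary from $L^2$ onto $L^2(\sigma)$. Its inverse is $\phi=\int c_\omega\hat\phi\,d\sigma$, and it turns $A$ into multiplication by $\omega$. Second, the Robin heat kernel gives, for $\Im t<0$,
\begin{gather}
m_\phi(t)=\int e^{-it\omega}\hat\phi(\omega)\,d\sigma(\omega)=\int_0^\infty K(t,x)\phi(x)\,dx,\label{m}\\
K(t,x)=\frac{e^{-it+ix^2/4t}}{\sqrt{i\pi t}}+e^{-x}\erfc\Big(\frac{x}{2\sqrt{it}}-\sqrt{it}\Big),\qquad K(t,0)=\int e^{-it\omega}d\sigma .\notag
\end{gather}
The density of $\sigma$ on $(1,\infty)$ is bounded. Hence the first integral in (\ref{m}) defines a continuous map $\phi\mapsto m_\phi$ from $L^2$ to $L^2_{loc}(\R)$. For real $t\ne0$ put $k(t)=K(t,0)$. This function is smooth, $k(-t)=\overline{k(t)}$, and
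\begin{equation}\label{k}
k(t)=(i\pi t)^{-1/2}+1+O(t^{1/2}),\qquad t\to0^+ .
\end{equation}

It is convenient to allow an arbitrary complex \emph{source} $h$ in the boundary condition:
\begin{equation}\label{lin}
iu_t=-u_{xx}+u,\qquad u_x(t,0)+u(t,0)=h(t).
\end{equation}
The system (\ref{sys}) is the case $h=aq$. Functions in $C^1([0,T];L^2)\cap C([0,T];H^2)$ will be called classical. The following standard facts are proved in Appendix A.

\begin{lemma}\label{basic}
\begin{enumerate}
\item[(a)] The map $(u(0),h)\mapsto(u,q)$, defined on classical solutions of (\ref{lin}), extends uniquely to a bounded map $L^2\times L^2(0,T)\to C([0,T];L^2)\times L^2(0,T)$. One may prescribe $u(T)$ instead of $u(0)$, and
\begin{equation}\label{q}
q(t)=m_{u(0)}(t)-i\int_0^tk(t-s)h(s)\,ds=m_{u(T)}(t-T)+i\int_t^Tk(t-s)h(s)\,ds .
\end{equation}
\item[(b)] Let $u$ be a solution with charge $q$ and source $h$. Let $w$ be classical, and put $f=iw_t+w_{xx}-w$, $q_w=w(\cdot,0)$, $h_w=(w_x+w)(\cdot,0)$. Then $\langle w,u\rangle$ is absolutely continuous and
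\begin{equation}\label{green}
\frac{d}{dt}\langle w,u\rangle=i\big(\overline{h_w}\,q-\overline{q_w}\,h\big)+i\langle f,u\rangle .
\end{equation}
The same holds, with $f=0$, if $w$ is any solution with charge $q_w$ and source $h_w$.
\item[(c)] For complex $a,\eta\in L^\infty(0,T)$ and given $u(0)$ or $u(T)$, there is a unique solution with $h=aq+\eta$. The pair $(u,q)$ is analytic in $(a,\eta)$ and bounded on bounded sets of data. If $u(T)=\psi_b$, this holds for $q$ in the norm of $C[0,T]$, and $q(T)=\sqrt2$.
\end{enumerate}
\end{lemma}

By (b) and (c), $U_a$ is defined and unitary for every real $a\in L^\infty(0,T)$, and $F_E$ is real analytic on that space.

All $N$ amplitudes can be read from a single solution, namely the bound state evolved backwards. For $h\in L^2(0,T)$ let $v_h$ be the solution of (\ref{lin}) with $v_h(T)=\psi_b$, and let $p_h$ be its charge. For a real control $a$, write $v^a,p^a$ for this solution when $h=ap^a$. With $Pv=(\langle v,\phi_j\rangle)_{j=1}^N$ we have
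\[
F_E(a)=Pv^a(0).
\]
The nonzero real linear functionals on $\C^N$, composed with $P$, are exactly the maps $\Re\langle\cdot,\phi\rangle$ with $\phi\in E\setminus\{0\}$.

Let $q_\phi$ be the charge of the solution of (\ref{sys}) with a real control $a_0$. From (\ref{green}) we get
\begin{align}
1-\|v_h(t)\|^2&=2\int_t^T\Im(\overline{p_h}\,h)\,ds,\label{mass}\\
\langle v_h(0),\phi\rangle-F_\phi(a_0)&=-i\int_0^T\overline{(h-a_0p_h)}\,q_\phi\,dt .\label{diff}
\end{align}
Taking $h=ap^a$ in (\ref{diff}) gives
\begin{equation}\label{lip}
|F_E(a)-F_E(a_0)|\le C_M\|a-a_0\|_{L^2(0,T)}\qquad\text{if }\|a\|_\infty,\|a_0\|_\infty\le M .
\end{equation}
Finally, (\ref{green}) with $w=\psi_b$ and one iteration of (\ref{q}) give the Taylor expansion
\begin{equation}\label{taylor}
F_\phi(\beta)=F_\phi(0)-i\sqrt2\int_0^T\beta m_\phi\,dt-\sqrt2\iint_{0<s<t<T}\beta(t)k(t-s)\beta(s)m_\phi(s)\,ds\,dt+O(\|\beta\|_\infty^3).
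\end{equation}

\section{The Linearized System}

As observed in \cite{M}, the linearization degenerates when the charge has a constant phase. We first show that this cannot last forever, except for the bound state.

\begin{lemma}\label{hardy}
Let $\phi\ne0$. Then $m_\phi$ does not vanish identically on any interval. If it is real on an open interval, it is real analytic there. If it is real on $(0,\infty)$, then $\phi$ is a multiple of $\psi_b$.
\end{lemma}

\begin{proof}
By (\ref{m}), $m_\phi=c+n$, where $c$ is a constant and $n(t)=\int_1^\infty e^{-it\omega}M(\omega)\,d\omega$ with $M\in L^2$. Thus $n$ belongs to the Hardy space of the lower half plane. If $m_\phi$ is real on an open interval, it extends holomorphically across it by Schwarz reflection. If it vanishes there, it therefore vanishes everywhere, and $\phi=0$.

Suppose that $m_\phi$ is real on $(0,\infty)$. Since $n\in L^2(\R)$, we get $\Im c=0$, and $\Im n$ is supported in $(-\infty,0]$. So the Fourier transform of $\Im n$ is a Hardy function. It vanishes on $(-1,1)$, hence everywhere. Then $n=\bar n$ has its frequencies both in $[1,\infty)$ and in $(-\infty,-1]$, and $n=0$.
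\end{proof}

\begin{lemma}\label{times}
Let $\psi_b\notin E$ and $T>0$. Then $\Tl(E)<\infty$, and:
\begin{enumerate}
\item[(a)] $T\le\Tm(E)$ if and only if $m_\phi$ is nonnegative and nondecreasing on $(0,T)$ for some $\phi\in E\setminus\{0\}$;
\item[(b)] $T\le\Tl(E)$ if and only if $m_\phi$ is real on $(0,T)$ for some $\phi\in E\setminus\{0\}$;
\item[(c)] $d_0F_E$ is onto if and only if $T>\Tl(E)$, and then its restriction to $C_c^\infty(0,T)$ is onto.
\end{enumerate}
\end{lemma}

\begin{proof}
The phase $e^{i\theta}$ in the definition of the times can be absorbed into $\phi$. For either property, the unit vectors of $E$ which have it on $(0,T)$ form a compact set that decreases with $T$. If these sets are nonempty for all $T<T'\le\infty$, so is their intersection, and its elements have the property on $(0,T')$. This gives (a) and (b). The case $T'=\infty$ is excluded by Lemma \ref{hardy}.

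By (\ref{taylor}), $\Re d_0F_\phi(\beta)=\sqrt2\int\beta\,\Im m_\phi$. This vanishes for all real $\beta\in C_c^\infty(0,T)$, or for all $\beta\in H^1_0(0,T)$, exactly when $m_\phi$ is real on $(0,T)$. Hence (c) follows from (b).
\end{proof}

\section{The Non Controllability Condition}

The next inequality requires no smallness of the control.

\begin{lemma}\label{obs}
If (\ref{NC}) holds with $\mu$ nonnegative and nondecreasing, then $\Re F_\phi(a)\le\Re F_\phi(a_0)$ for every real $a\in L^\infty(0,T)$.
\end{lemma}

\begin{proof}
Put
\[
D(t)=\tfrac12\|v^a(t)-v^{a_0}(t)\|^2=1-\Re\langle v^a(t),v^{a_0}(t)\rangle .
\]
Then $D\ge0$ and $D(T)=0$, and (\ref{green}) gives $D'=(a-a_0)\Im(\overline{p^a}\,p)$. By (\ref{diff}) and (\ref{NC}),
\[
\Re F_\phi(a)-\Re F_\phi(a_0)=\int_0^T(a-a_0)\Im(\overline{p^a}\,q_\phi)\,dt=\int_0^T\mu D'\,dt,
\]
and the integrand is in $L^1$. For $\ell>0$ the set $\{\mu>\ell\}$ is an interval with endpoints $t_\ell$ and $T$; we put $t_\ell=T$ if it is empty. By Fubini's theorem,
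\[
\int_0^T\mu D'\,dt=\int_0^\infty\!\!\int_{t_\ell}^TD'\,dt\,d\ell=-\int_0^\infty D(t_\ell)\,d\ell\le0 .\qedhere
\]
\end{proof}

For $a_0=0$ we have $p=\sqrt2$ and $q_\phi=m_\phi$. In that case (\ref{NC}) says that $m_\phi$ is nonnegative and nondecreasing on $(0,T)$.

\section{Finite Time Behavior of the Charge and Proof of Theorem \ref{T2}}

\begin{proof}[Proof of (i)]
The bound $|\erfc w|\le2+|e^{-w^2}|$ shows that $|K(t,x)|\le Ce^{\delta x^2/2}$ for $t$ in a small complex neighborhood of any $t_0>0$. By (\ref{m}), $m_\phi=m_{\phi_0}+\sqrt2\,c$ is then real analytic on $(0,\infty)$. If $e^{i\theta}m_\phi$ were real on some $(0,T)$, it would be real on $(0,\infty)$. By Lemma \ref{hardy}, $\phi_0$ would be a nonzero multiple of $\psi_b$, which contradicts its decay.

In the second case we use the small time expansion of \cite[Sections 5--6]{M}. Here $\phi$ extends to an odd Schwartz function on $\R$. The odd solution $u=e^{it(\partial_x^2-1)}\phi$ solves (\ref{lin}) with $q=0$ and $h=u_x(\cdot,0)$. Some odd derivative of $\phi$ at $0$ is nonzero, so $h(t)=c_0t^j+O(t^{j+1})$ with $j\ge0$ and $c_0\ne0$. From (\ref{q}) and (\ref{k}),
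\[
m_\phi(t)=i\int_0^tk(t-s)h(s)\,ds=c_1t^{j+\frac12}\big(1+c_2\sqrt{it}+O(t)\big),\qquad c_1\ne0,\ c_2>0 .
\]
No multiple $e^{i\theta}m_\phi$ of this function is real on an interval $(0,T)$.
\end{proof}

\begin{proof}[Proof of (ii)]
We construct the charge first. On $\C\setminus((-\infty,0]\cup[\tau_2,\infty))$ define, with principal branches,
\[
\rho=\sqrt{t(\tau_2-t)},\qquad\xi=\frac14\log\frac{t}{\tau_2-t},\qquad
m(t)=\exp\big(-2\rho-\sqrt\rho-L\cosh(\xi-\xi_0)\big).
\]
The constants $L>0$ and $\xi_0\in\R$ are chosen as follows. On $(0,\tau_2)$ the variable $\xi$ increases from $-\infty$ to $\infty$, and $\rho=\tau_2/(2\cosh2\xi)$. So $G(\xi)=2\rho+\sqrt\rho$ has a bounded second derivative. Take $L>\sup|G''|$, and determine $\xi_0$ by
\[
G'(\xi(\tau_1))+L\sinh(\xi(\tau_1)-\xi_0)=0 .
\]
Then $-\log m$ is strictly convex in $\xi$, with its minimum at $t=\tau_1$. Thus $m$ is positive on $(0,\tau_2)$, strictly increasing on $(0,\tau_1)$ and strictly decreasing on $(\tau_1,\tau_2)$.

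We have $\rho^2=\tau_2^2/4-(t-\tau_2/2)^2$ and $2(\Re\rho)^2=|\rho^2|+\Re\rho^2$. The triangle inequality therefore gives $\Re\rho\ge|\Im t|$. Moreover $|\arg\sqrt\rho|\le\pi/4$ and $|\Im\xi|\le\pi/4$. Hence, for $\Im t<0$ and some $c>0$,
\[
|e^{2it}m(t)|\le\exp\Big(-c\,|t(\tau_2-t)|^{\frac14}-c\,\Big|\frac{t}{\tau_2-t}\Big|^{\frac14}-c\,\Big|\frac{\tau_2-t}{t}\Big|^{\frac14}\Big).
\]
The derivatives of the exponent of $m$ grow at most polynomially in $|t|$, $|t|^{-1}$ and $|\tau_2-t|^{-1}$. So the boundary value of $m$ from below is a Schwartz function on $\R$, which vanishes to infinite order at $0$ and $\tau_2$. By the Paley--Wiener theorem applied to $e^{2it}m$,
\[
m(t)=\int_2^\infty e^{-it\omega}M(\omega)\,d\omega,\qquad M\in\mathcal S(\R),\quad\operatorname{supp}M\subset[2,\infty).
\]
Since $m$ vanishes to infinite order at $0$, all the moments of $M$ are zero.

Define $\phi(x)=\int_2^\infty c_\omega(x)M(\omega)\,d\omega$. In the variable $\nu\ge1$ this is a sum of Fourier transforms of Schwartz functions, so $\phi$ is Schwartz. By the inversion formula, $\hat\phi\,d\sigma=M\,d\omega$. Hence $\phi\perp\psi_b$ and $m_\phi=m$. Also
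\[
\phi^{(2j)}(0)=-\phi^{(2j+1)}(0)=\int(1-\omega)^jM(\omega)\,d\omega=0\qquad(j\ge0).
\]
Therefore $\gamma(y)=\phi(|y|)/(\sqrt{4\pi}\,|y|)$ belongs to $\mathcal S(\R^3)$ and vanishes to infinite order at $0$.

By construction $\Tm(\phi)=\tau_1$ and $\Tl(\phi)\ge\tau_2$. If $m$ were real on some $(0,T)$ with $T>\tau_2$, it would be analytic at $\tau_2$ by Lemma \ref{hardy}. It would then vanish near $\tau_2$, which the same lemma forbids. So $\Tl(\phi)=\tau_2$. The last assertion is Lemma \ref{obs} with $a_0=0$.
\end{proof}

\section{Large Controls and the Storage of Mass}

Consider the convex set of sources
\[
\mathcal A=\{h\in L^2(0,T):\ \|v_h(t)\|\le1\text{ for all }t\in[0,T]\}.
\]
It contains $ap^a$ for every real control $a$. We shall imitate any $h\in\mathcal A$ by a real control which keeps the missing mass $1-\|v_h(t)\|^2$ in a very deep bound state. The idea of computing a coupling from the mass balance, after giving the storage mode a small initial population, comes from the capture of photons in tunable cavities \cite{DNSK,NJY}. Here the only parameter is real, and this forces us to add higher harmonics.

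\begin{lemma}\label{store}
Let $B\subset\R^d$ be a closed ball, and let $z\mapsto h_z$ be an affine map from $B$ to $\mathcal A$. For every $\varrho>0$ there is a polynomial map $z\mapsto a_z$, with real coefficients in $C_c^\infty(0,T)$, such that
\[
|F_E(a_z)-Pv_{h_z}(0)|<\varrho\qquad\forall z\in B .
\]
\end{lemma}

\begin{proof}
Fix $\delta>0$. Replace the finitely many coefficients of $h_z$ by close functions in $C_c^\infty(0,T)$, so that $Pv_{h_z}(0)$ moves by at most $\delta$ and $\|v_{h_z}(t)\|^2\le1+\delta$. We now drop the index and write $v,p,h$. By (\ref{q}) and (\ref{mass}), the functions
\[
p,\qquad s=1+2\delta-\|v\|^2\ge\delta,\qquad b_1=\sqrt{2s}
\]
are smooth on $[0,T]\times B$. With a dot for the time derivative,
\begin{equation}\label{bal}
b_1\dot b_1=\dot s=-2\Im(\bar ph),\qquad s(T)=2\delta .
\end{equation}

\emph{The boundary layer.} Let $\eps>0$ be small, $\kappa=\eps^{-2}$ and $\zeta=e^{i(\kappa^2-1)t}$. All estimates below are uniform in $(t,z)$, for fixed $\delta$. Set
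\[
w=\sum_{n=1}^5\eps^{n-2}b_n\zeta^ne^{-\sqrt n\kappa x}+\Big(\frac i2\eps\dot b_1\zeta+r\Big)xe^{-\kappa x},
\]
where the complex functions $b_2,\dots,b_5$ and $r$ of $(t,z)$ are still to be chosen. The charge $\tilde p$ and the source $\tilde h$ of $v+w$ satisfy
\[
\tilde p=\sum_{n=0}^5V_n\zeta^n,\qquad\tilde h-\tilde p=\sum_{n=0}^5W_n\zeta^n+r,
\]
where $V_0=p$, $W_0=h-p$, and
\[
V_n=\eps^{n-2}b_n\ \ (n\ge1),\qquad W_1=-\eps^{-3}b_1+\frac i2\eps\dot b_1,\qquad W_n=-\sqrt n\,\eps^{n-4}b_n\ \ (n\ge2).
\]
We want $\tilde h/\tilde p$ to be real. Expanding in powers of $\zeta$,
\begin{gather}
\Im(\overline{\tilde p}\,\tilde h)=\sum_{n=0}^5\Im(\overline{V_n}W_n)+\Im\sum_{j=1}^5J_j\zeta^j+\Im(\overline{\tilde p}\,r),\label{flux}\\
J_j=\sum_{n=0}^{5-j}\big(\overline{V_n}W_{n+j}-V_{n+j}\overline{W_n}\big).\notag
\end{gather}
The first sum in (\ref{flux}) equals $\Im(\bar ph)+\frac12b_1\dot b_1$, which is zero by (\ref{bal}). For $1\le j\le4$, the leading part of $J_j$ comes from $n=0$ and $n=1$:
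\[
\eps^{4-j}J_j=-\sqrt j\,\bar p\,b_j-(\sqrt{j+1}-1)\,b_1b_{j+1}+\eps^2Q_j .
\]
Here $Q_j$ is a polynomial in $\eps$, $b_2,\dots,b_5$ and their conjugates, with coefficients smooth in $(t,z)$.

At $\eps=0$ the four equations $\eps^{4-j}J_j=0$ form a triangular linear system for $b_2,\dots,b_5$. Its diagonal is bounded away from zero, since $b_1\ge\sqrt{2\delta}$. By the implicit function theorem and compactness, for small $|\eps|$ these equations have a solution which is smooth in $(t,z,\eps)$. We take this solution. Then $J_1=\dots=J_4=0$, the $b_n$ and $\dot b_n$ are $O(1)$, and $J_5$ and $\dot J_5$ are $O(\eps)$.

Since $\tilde p=\eps^{-1}b_1\zeta+O(1)$, we have $|\tilde p|\ge c\,\eps^{-1}$. We may thus define
\[
r=-i\,\Im(J_5\zeta^5)\big/\,\overline{\tilde p}.
\]
With this choice (\ref{flux}) vanishes, and $a=\tilde h/\tilde p$ is a smooth real function of $(t,z)$. From $\dot\zeta=O(\eps^{-4})$ and $\partial_t\tilde p=O(\eps^{-5})$ we get $r=O(\eps^2)$ and $\dot r=O(\eps^{-2})$.

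\emph{The error.} A direct computation gives
\begin{align*}
f:=iw_t+w_{xx}-w={}&-\frac\eps2\ddot b_1\zeta\,xe^{-\kappa x}+\sum_{n=2}^5\eps^{n-2}\big(i\dot b_n+(n-1)b_n\big)\zeta^ne^{-\sqrt n\kappa x}\\
&+(i\dot r-r)\,xe^{-\kappa x}+r\,(xe^{-\kappa x})'' .
\end{align*}
The $L^2$ norms of $e^{-\sqrt n\kappa x}$, $xe^{-\kappa x}$ and $(xe^{-\kappa x})''$ are $O(\eps)$, $O(\eps^3)$ and $O(\eps^{-1})$. Hence
\begin{equation}\label{err}
\|f(t)\|=O(\eps),\qquad\big\|w(t)-\sqrt{s(t)}\,\zeta\,\sqrt{2\kappa}\,e^{-\kappa x}\big\|=O(\eps).
\end{equation}
Apply (\ref{green}) to $v+w$ and to an arbitrary solution of (\ref{sys}) with the control $a$. The boundary terms cancel because $a$ is real. Therefore
\[
\big\|U_a^*(\psi_b+w(T))-v(0)-w(0)\big\|\le\int_0^T\|f\|\,dt=O(\eps).
\]
By (\ref{bal}) and (\ref{err}), $\|w(T)\|=\sqrt{2\delta}+O(\eps)$. The unit vectors $\sqrt{2\kappa}\,e^{-\kappa x}$ tend weakly to $0$, so $Pw(0)\to0$ uniformly in $z$. Thus
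\[
|F_E(a)-Pv(0)|\le\sqrt{2\delta}+o(1)\qquad(\eps\to0).
\]
Choose $\delta$, and then $\eps$, so that the total error is below $\varrho/2$.

Finally, approximate $a$ uniformly on $[0,T]\times B$ by a real polynomial in $(t,z)$. Multiply it by a cutoff in $C_c^\infty(0,T)$, with values in $[0,1]$, which equals $1$ outside a set of small measure. By (\ref{lip}) the additional error can be made smaller than $\varrho/2$.
\end{proof}

\section{From Approximate to Exact Transfer}

To obtain (\ref{inv}) we need controls at which the differential is onto. A small perturbation achieves this for a whole family at once, thanks to the singularity of $k$.

\begin{lemma}\label{reg}
Let $z\mapsto a_z$, $z\in\R^d$, be a polynomial map with real coefficients in $C_c^\infty(0,T)$, and let $B\subset\R^d$ be compact. There are real $\beta\in C_c^\infty(0,T)$, with $\|\beta\|_\infty$ arbitrarily small, such that $d_{a_z+\beta}F_E$ maps $C_c^\infty(0,T)$ onto $\C^N$ for every $z\in B$.
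\end{lemma}

\begin{proof}
All the $a_z$ vanish on some interval $J=(T-\tau,T)$. Let $S$ be the unit sphere of $E$, $Y=\R^d\times S$ and $n=\dim Y$. For $y=(z,\phi)\in Y$ and real $\beta\in L^\infty(J)$ put
\[
\Phi(y,\beta)=\Re F_\phi(a_z+\beta).
\]
This function is smooth. On $J$, the solution with control $a_z$ and initial value $\phi$ coincides with $e^{-itA}\chi$, where $\chi=e^{iTA}U_{a_z}\phi\ne0$. Hence $\Phi(y,\beta)=\Re F_\chi(\beta)$, and we can use (\ref{taylor}).

Suppose that $\partial_\beta\Phi(y,0)$ vanishes on $C_c^\infty(J)$. Then $m_\chi$ is real on $J$. By Lemma \ref{hardy} it is analytic there and not identically zero. The Hessian $\partial_\beta^2\Phi(y,0)$ has the kernel
\[
-\sqrt2\;m_\chi(\min(s,t))\,\Re k(|t-s|),\qquad\Re k(t)=(2\pi t)^{-1/2}+O(1).
\]
Take $n+1$ distinct points of $J$ at which $m_\chi\ne0$. Around each of them take a nonnegative smooth bump of integral one and width $\lambda$. In the matrix of the Hessian on these bumps, the diagonal entries have modulus at least $c\lambda^{-1/2}$ as $\lambda\to0$, while the other entries stay bounded. For small $\lambda$ this matrix has rank $n+1$.

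So for each $y$ there is a finite dimensional subspace of $C_c^\infty(J)$ on which either $\partial_\beta\Phi(y,0)\ne0$, or $\partial^2_\beta\Phi(y,0)$ has rank at least $n+1$. Both properties persist near $(y,0)$ in $Y\times L^\infty(J)$. Cover $B\times S$ by finitely many of these neighborhoods, and let $X$ be the sum of the corresponding subspaces. Consider
\[
\Psi=\partial_\beta\Phi|_X:Y\times X\to X^* .
\]
There are an open set $Y'\supset B\times S$ and a ball $O\subset X$ about $0$ such that $d\Psi$ has rank at least $n+1$ at every zero of $\Psi$ in $Y'\times O$.

Near such a zero, $n+1$ components of $\Psi$ define a submanifold of dimension $\dim X-1$ which contains all nearby zeros. Countably many of these submanifolds cover the zero set, so its projection to $X$ has measure zero. For $\beta\in O$ outside this projection and $z\in B$, no nonzero real functional on $\C^N$ annihilates $d_{a_z+\beta}F_E(X)$.
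\end{proof}

\begin{lemma}\label{exact}
If $h\in\mathcal A$ and $\|v_h(0)\|<1$, then $F_E$ is locally surjective at $z_0=Pv_h(0)$.
\end{lemma}

\begin{proof}
Choose $\tau>0$ such that $\|v_h\|<1$ on $[0,\tau]$. If $\eta\in L^2(0,\tau)$, then $v_{h+\eta}=v_h$ on $[\tau,T]$. So $h+\eta\in\mathcal A$ whenever $\eta$ is small. By (\ref{diff}) with $a_0=0$,
\[
\langle v_{h+\eta}(0)-v_h(0),\phi\rangle=-i\int_0^\tau\bar\eta\,m_\phi\,dt .
\]
For $\phi\ne0$ the real part of this expression is nonzero for some complex $\eta$, by Lemma \ref{hardy}. Hence the real affine map $\eta\mapsto Pv_{h+\eta}(0)$ is onto $\C^N$. On a small closed ball $B\subset\C^N$, of center $z_0$ and radius $\varrho$, we thus find an affine family $h_z\in\mathcal A$ with $Pv_{h_z}(0)=z$.

Lemmas \ref{store} and \ref{reg}, together with (\ref{lip}), give controls $a_z+\beta\in C_c^\infty(0,T)$ at which the differential is onto and for which
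\[
|F_E(a_z+\beta)-z|\le\varrho\qquad\forall z\in B .
\]
The continuous map $z\mapsto z_0+z-F_E(a_z+\beta)$ sends $B$ into itself, so it has a fixed point by Brouwer's theorem. The corresponding control $a$ satisfies $F_E(a)=z_0$. Choose a subspace $X_0\subset C_c^\infty(0,T)$ of real dimension $2N$ on which $d_aF_E$ is bijective. The analytic inverse function theorem on $a+X_0$ provides $g$.
\end{proof}

\section{Proof of the Main Results and Final Remarks}

\begin{proof}[Proof of Theorem \ref{T3}]
Let $F_E(a_1)\ne F_E(a_2)$ and $0<\theta<1$. The source $h=\theta a_1p^{a_1}+(1-\theta)a_2p^{a_2}$ belongs to $\mathcal A$, and $v_h=\theta v^{a_1}+(1-\theta)v^{a_2}$. The unit vectors $v^{a_1}(0)$ and $v^{a_2}(0)$ are distinct, so $\|v_h(0)\|<1$. By Lemma \ref{exact}, $F_E$ is locally surjective at $\theta F_E(a_1)+(1-\theta)F_E(a_2)$. This proves (i). It also proves (ii), because every interior point of $\mathcal R$ is of this form.

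By Lemma \ref{obs}, condition (\ref{NC}) implies that $F_E(a_0)$ is a boundary point. Conversely, suppose that $F_E(a_0)$ is a boundary point. Since $\mathcal R$ is convex, there is $\phi\in E\setminus\{0\}$ such that $\Re F_\phi(a)\le\Re F_\phi(a_0)$ for all controls $a$. By Lemma \ref{store}, applied to a constant family,
\begin{equation}\label{opt}
\Re\langle v_h(0),\phi\rangle\le\Re F_\phi(a_0)\qquad\forall h\in\mathcal A .
\end{equation}
We now obtain $\mu$ as the monotone multiplier of the constraint $\|v_h(t)\|\le1$, as is usual in problems with state constraints \cite[Ch.~VI]{PBGM}.

For complex $\beta,\eta\in L^\infty(0,T)$, consider the solution with final value $\psi_b$, charge $p_\eps$ and source $h_\eps=(a_0+\eps\beta)p_\eps+\eps\eta$. By Lemma \ref{basic}(c), $p_\eps=p+O(\eps)$ uniformly. By (\ref{mass}), for $\eps>0$ we have $h_\eps\in\mathcal A$ if and only if
\begin{equation}\label{adm}
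\int_t^T\big(|p_\eps|^2\Im\beta+\Im(\overline{p_\eps}\,\eta)\big)\,ds\ge0\qquad\forall t\in[0,T].
\end{equation}
If (\ref{adm}) holds for all small $\eps>0$, then (\ref{opt}) and (\ref{diff}) give, in the limit,
\begin{equation}\label{var}
\Im\int_0^T\overline{(\beta p+\eta)}\,q_\phi\,dt\le0 .
\end{equation}
We make three choices of $\beta$ and $\eta$.

First take $\eta=0$ and any real $\beta$. Then (\ref{adm}) is an equality, and (\ref{var}) shows that $\bar pq_\phi$ is real.

Next let $Z=\{p=0\}$. Since $p$ is continuous and $p(T)=\sqrt2$, the set $Z$ is closed and misses some interval $[T-\tau,T]$. Take $\beta=i\mathbf 1_{[T-\tau,T]}$ and any bounded $\eta$ vanishing outside $Z$. For $t\ge T-\tau$, (\ref{adm}) is clear. For smaller $t$, the first term contributes at least a positive constant and the second is $O(\eps)$. So (\ref{var}) holds. As $\eta$ may be multiplied by any complex number, $q_\phi=0$ a.e.\ on $Z$. Thus $q_\phi=\mu p$, where $\mu$ is real and locally integrable on the open set $\Omega=(0,T)\setminus Z$.

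Finally let $I_1,I_2\subset\Omega$ be compact intervals of positive length, with $I_1$ to the left of $I_2$. Take $\eta=0$ and
\[
\beta=i(\mathbf 1_{I_2}-c\,\mathbf 1_{I_1}),\qquad0\le c<\int_{I_2}|p|^2\Big/\int_{I_1}|p|^2 .
\]
Then (\ref{adm}) holds for small $\eps$, and (\ref{var}) reads
\[
\int_{I_2}\mu|p|^2\ge c\int_{I_1}\mu|p|^2 .
\]
So the mean of $\mu$ over $I_2$ with weight $|p|^2$ is nonnegative, and is not smaller than the mean over $I_1$. Shrinking the intervals, we see that $\mu$ is nonnegative and nondecreasing on its Lebesgue points. These points accumulate at $T$, so $\mu$ extends from them to a nondecreasing function $(0,T)\to[0,\infty)$. This is (\ref{NC}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
The inequality $\Tm(E)\le\Tl(E)$ follows from the definitions, and finiteness is in Lemma \ref{times}. By Theorem \ref{T3}(iii) with $a_0=0$ and by Lemma \ref{times}(a), $F_E(0)$ is a boundary point of $\mathcal R$ exactly when $T\le\Tm(E)$. In that case Lemma \ref{obs} gives the half space. Otherwise Theorem \ref{T3}(ii) gives $g$. This proves (i).

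If (\ref{inv}) holds and $g(F_E(0))=0$, the chain rule shows that $d_0F_E$ is onto. Conversely, if $d_0F_E$ is onto, the inverse function theorem on a $2N$-dimensional subspace of $C_c^\infty(0,T)$ gives such a $g$. Hence (ii) follows from Lemma \ref{times}(c).
\end{proof}

Our first remark concerns ionization in finite time. Take $E=\C\psi_b$ and $T\ge\pi/12$. For the constant control $-4$ the generator has the eigenvalue $-24$, with eigenfunction $\sqrt{10}\,e^{-5x}$. The squared overlap of this function with $\psi_b$ is $5/9$. Therefore
\[
\Big|F_{\psi_b}\big(-4\cdot\mathbf 1_{(0,\tau)}\big)-\frac59e^{24i\tau}\Big|\le\frac49,\qquad0\le\tau\le\frac\pi{12}.
\]
By (\ref{lip}) these values of $F_{\psi_b}$ lie in $\overline{\mathcal R}$. So the support function of this convex set is at least $1/9$ in every direction. A convex subset of $\C$ has the same interior as its closure, hence $\mathcal R$ contains the disc $|z|<1/9$. In particular a smooth compactly supported control ionizes the bound state completely at time $T$. We do not claim that $\pi/12$ is optimal.

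The second remark concerns the size of the controls. For $T>\Tl(E)$, small changes of the amplitudes are produced by small controls. For $\Tm(E)<T\le\Tl(E)$ the controls that we construct are large. We have not determined for which times in this range arbitrarily small controls already cover a neighborhood of $F_E(0)$.

\appendix
\section*{Appendix A: The Charge Equation}

\begin{proof}[Proof of Lemma \ref{basic}]
(a) If $u(0)\in D(A)$ and $h\in C_c^\infty(0,T)$, a classical solution of (\ref{lin}) exists: subtract $h(t)xe^{-x}$ and use Duhamel's formula. Such data are dense.

Let $u$ be any classical solution. Since $c_\omega(0)=1$ and $c_\omega'(0)=-1$, integration by parts gives $i\hat u_t=\omega\hat u+h$. Hence, for $t,t_0\in[0,T]$,
\begin{equation}\label{duh}
\hat u(t,\omega)=e^{-i(t-t_0)\omega}\hat u(t_0,\omega)-i\int_{t_0}^te^{-i(t-s)\omega}h(s)\,ds .
\end{equation}
The measure $\sigma$ is an atom plus a bounded density. By Plancherel's theorem, the last term has norm at most $C_T\|h\|_{L^2}$ in $L^2(\sigma)$.

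The function $u(t)$ lies in the form domain $H^1$ of $A$, so $q(t)=\lim_{\eps\to0^+}(e^{-\eps A}u(t))(0)$. By (\ref{m}) and (\ref{duh}),
\[
(e^{-\eps A}u(t))(0)=m_{u(t_0)}(t-t_0-i\eps)-i\int_{t_0}^tK(t-s-i\eps,0)\,h(s)\,ds .
\]
The first term converges in $L^2(0,T)$, and the kernel is bounded by $C|t-s|^{-1/2}$. Letting $\eps\to0$, with $t_0=0$ and $t_0=T$, gives (\ref{q}). Formulas (\ref{duh}) and (\ref{q}) provide the bounded extension from either end. By density, the restriction of a solution to a subinterval is a solution there, with the same charge and source.

(b) For classical functions, (\ref{green}) is an integration by parts in $x$. Its integrated form passes to the limit by (a).

(c) With $h=aq+\eta$, either formula in (\ref{q}) is a Volterra equation for $q$ whose kernel is bounded by $C\|a\|_\infty|t-s|^{-1/2}$. On $L^2(0,T)$ and on $C[0,T]$, the $n$-th power of the integral operator has norm at most
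\[
\frac{\big(C\|a\|_\infty\sqrt{\pi T}\big)^n}{\Gamma(1+n/2)} .
\]
The Picard series therefore converges uniformly on bounded sets of data. This gives existence, uniqueness, the bounds and analyticity. If $u(T)=\psi_b$, the inhomogeneous term $\sqrt2+i\int_t^Tk(t-s)\eta(s)\,ds$ is continuous and equals $\sqrt2$ at $T$.
\end{proof}

The propagator so defined is that of \cite{SY}, which is the one used in \cite{M}. Indeed, extend $a$ by zero, denote the Laplace transform in time by $\mathcal L$, with variable $\lambda$, and put $\vartheta=\sqrt{1-i\lambda}$. Then (\ref{sys}) gives
\[
(\vartheta-1)\,\mathcal Lq+\mathcal L(aq)=-i\int_0^\infty e^{-\vartheta x}\phi(x)\,dx .
\]
Division by $\vartheta-1$ gives the first equation in (\ref{q}) with $h=aq$. Division by $\vartheta$ gives the charge equation of \cite{M}, in the normalization of Section 2.

\end{document}
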